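# Estimating a Distribution Function to the Order of the Boundary Effect: The Exact Third-Order Minimax Gain on a Sobolev Ball

Claude

*Autonomous unpublished manuscript*

**Abstract**

Smoothing lowers the integrated mean squared error of the empirical distribution function by an amount of order $n^{-4/3}$. The choice of boundary correction affects the next term, of order $n^{-5/3}$. We find the best possible value of that term for densities on $[0,1]$ with $\int f'^2\le L$, where $L$ is fixed and known. The largest reduction that can be guaranteed over this class is expanded with explicit constants and remainder $o(n^{-5/3})$. Among linear estimators, the $n^{-5/3}$ term is a loss incurred at the endpoints, and a reflection estimator is optimal. Among all estimators, two positive terms of the same order appear, and together they exceed this loss. Hence no linear estimator is minimax to this order, whatever its boundary kernel. The optimum is attained by a nonlinear estimator that is a proper distribution function.

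*Keywords*: boundary correction, distribution function estimation, integrated mean squared error, Pinsker's theorem, third-order minimaxity.

## 1. Introduction

An insurer pricing a policy with a fixed limit needs the distribution of a claim that lies in a known interval. Rescale the interval to $[0,1]$, and let $X_1,\dots,X_n$ be independent with density $f$ and distribution function $F$. We judge an estimator by its integrated mean squared error, $\mathrm{IMSE}_f(\hat F)=E\int_0^1(\hat F-F)^2$, and compare it with the empirical distribution function $F_n$.

If $f$ is continuously differentiable, a boundary-corrected kernel estimator with bandwidth $h$ satisfies

$$\mathrm{IMSE}_f(F_n)-\mathrm{IMSE}_f(\hat F)\approx c_1\frac hn-c_2h^4\int f'^2, \tag{1}$$

where $c_1$ and $c_2$ depend on the interior kernel (Azzalini 1981; Jones 1990; Tenreiro 2013). With $h$ of order $n^{-1/3}$, the gain is of order $n^{-4/3}$.

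Zhang, Li and Zhang (2020) studied a boundary kernel that gives proper distribution functions, and their simulations show that the choice of correction matters. Formula (1) cannot guide this choice. Tenreiro (2015), who considered a kernel of the same form, showed that (1) is common to a large class of corrections. The boundary regions contribute terms of orders $h^2/n$ and $h^5$, that is, $n^{-5/3}$. To know what the boundary must cost, one therefore needs the optimal risk to this third order.

Golubev and Levit (1996) obtained the exact second-order minimax term for Sobolev classes by the method of Pinsker (1980). At that order linear estimators are optimal. We are not aware of an earlier evaluation of the next term.

Let $\mathcal F_L$ be the set of absolutely continuous densities on $[0,1]$ with $\int f'^2\le L$. Nothing is assumed about $f(0)$ or $f(1)$, and $f$ may vanish. Define the minimax gain

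$$\mathcal G_n=\sup_{\hat F}\ \inf_{f\in\mathcal F_L}\{\mathrm{IMSE}_f(F_n)-\mathrm{IMSE}_f(\hat F)\},$$

where the supremum is over all estimators, which may depend on $L$. We prove that, for every fixed $L>0$,

$$\mathcal G_n=\Big(\frac{16}{3\pi^4L}\Big)^{1/3}n^{-4/3}+\{-1+S_0+S(L)\}\Big(\frac{2}{3\pi L}\Big)^{2/3}n^{-5/3}+o(n^{-5/3}), \tag{2}$$

where

$$S_0=\frac{30}{7}\Big(1+\sqrt{\frac{107}{315}}\Big)^2-8\approx2.737,\qquad S(L)=2\sum_{k=1}^\infty\Big(\sqrt{9+\frac{4L}{5\pi^2k^2}}-3\Big). \tag{3}$$

The first term of (2) is the Golubev–Levit term in our setting and is not claimed as new. The number $-1$ is the boundary term. The terms $S_0$ and $S(L)$ can be obtained only by nonlinear estimators.

## 2. The boundary term of the minimax gain

Put

$$\nu=\frac{3L}{2\pi^2},\qquad N=(\nu n)^{1/3},\qquad u_j=\frac jN,\qquad\lambda(u)=1-u^2.$$

The letter $C$ denotes constants that do not depend on $n$ or $f$. Let $\varphi_0=1$, $\varphi_j(x)=\sqrt2\cos\pi jx$ and $\psi_j(x)=\sqrt2\sin\pi jx$. Write $\theta_j=\int f\varphi_j$ and $Y_j=n^{-1}\sum_i\varphi_j(X_i)$. For $j\ge1$ set

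$$z_j=\sqrt n\,u_jY_j,\qquad\mu_j=\sqrt n\,u_j\theta_j,\qquad r_j=(z_j-\mu_j)/u_j^2 .$$

Since $f'=-\sum\pi j\theta_j\psi_j$, the condition $\int f'^2\le L$ becomes

$$|\mu|^2\le 2N/3. \tag{4}$$

It implies $\|\theta\|_1:=\sum_{j\ge1}|\theta_j|\le\sqrt{L/6}$.

We have $F_n-F=(\pi N\sqrt n)^{-1}\sum r_j\psi_j$. Any estimator can be written as

$$\hat F=F_n-(\pi N\sqrt n)^{-1}\sum_{j\ge1}t_j\psi_j$$

for a data-dependent sequence $t$. Its gain over $F_n$, multiplied by $\pi^2nN^2$, is

$$G_f(t)=E\{2\langle r,t\rangle-|t|^2\}. \tag{5}$$

This is concave in $t$. In these units, (2) says that $\sup_t\inf_fG_f(t)=2N-1+S_0+S(L)+o(1)$.

We also need the covariances

$$\Sigma_{ij}=\mathrm{Cov}\{\varphi_i(X_1),\varphi_j(X_1)\}=1_{i=j}+2^{-1/2}(\theta_{|i-j|}1_{i\ne j}+\theta_{i+j})-\theta_i\theta_j. \tag{6}$$

### 2.1. The reflection estimator

Call an estimator *linear* if it equals $n^{-1}\sum_iK_n(x,X_i)$ for some square integrable $K_n$. This includes the usual boundary kernel estimators with non-random bandwidths. If $t_j=c_jz_j$ with non-random $c_j$, then

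$$G_f(t)=\sum_j\{(2c_j-u_j^2c_j^2)\Sigma_{jj}-c_j^2\mu_j^2\}. \tag{7}$$

Pinsker's weights are $c_j=\min(1,u_j^{-2})$, and we call the resulting rule $t^P$. For these weights $2c_j-u_j^2c_j^2=\gamma(u_j)$, where $\gamma(u)=2-u^2$ for $u\le1$ and $\gamma(u)=u^{-2}$ for $u>1$. The Euler–Maclaurin formula gives

$$\sum_{j\ge1}\gamma(u_j)=\frac{8N}{3}-1+O(1/N). \tag{8}$$

We use two small modifications of $t^P$. Let $J=\lceil N+N^{3/5}\rceil$. The rule $t^0$ has $c_j=1$ for $j\le J$, and the rule $t^1$ has $c_j=1-j^{-2}$ for $j\le J$. Both have $c_j=u_j^{-2}$ for $j>J$.

Moving the cutoff from $N$ to $J$ changes (8) by $\sum_{N<j\le J}(u_j-u_j^{-1})^2=O(N^{-1/5})$. Put $D_f=2N/3-\sum_{j\le J}\mu_j^2$, so that $\sum_{j>J}\mu_j^2\le D_f$. Since $1-u_J^{-4}\ge N^{-2/5}$ for large $n$, (7) gives, uniformly on $\mathcal F_L$,

$$G_f(t^0)\ge2N-1+N^{-2/5}D_f-C\|\theta\|_1-o(1), \tag{9}$$

$$G_f(t^1)\ge G_f(t^0)-C+\nu^{-1}N\sum_{j\le J}\theta_j^2. \tag{10}$$

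**Proposition.** *For fixed $L>0$, the supremum of $\inf_{f\in\mathcal F_L}G_f$ over linear estimators is $2N-1+o(1)$. This value is attained by*

$$\hat F_R(x)=x+\sum_{j\le J}\Big(1-\frac{j^2-N^{-1/2}}{N^2}\Big)\frac{Y_j\psi_j(x)}{\pi j}.$$

*Proof.* The estimator $\hat F_R$ corresponds to $(1-N^{-1/2})t^0+N^{-1/2}t^1$. For $M=\lceil N^{1/3}\rceil$ we have $\|\theta\|_1\le(M\sum_{j\le M}\theta_j^2)^{1/2}+CM^{-1/2}$. By (9), (10) and concavity, its gain is at least

$$2N-1-CMN^{-1/2}-CM^{-1/2}-o(1)=2N-1-o(1).$$

For the converse take $\theta_j=\pm\tau_j$ with independent random signs, where $\tau_j^2=c\lambda(u_j)/(nu_j^2)$ for $j<N$ and $\tau_j=0$ otherwise. Choose $c$ to give equality in (4). Then $(c-1)\sum_{j<N}\lambda(u_j)=1/2+O(1/N)$. Since $\sum\tau_j\to0$, all these functions lie in $\mathcal F_L$ for large $n$.

A linear estimator of $\theta_j$ has the form $\sum_{l\ge0}\beta_lY_l$. Its average squared error is

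$$\beta_0^2+\sum_{l\ge1}\beta_l^2(\tau_l^2+v_l)-2\beta_j\tau_j^2+\tau_j^2,\qquad v_l=(1-\tau_l^2)/n.$$

Its average gain over $Y_j$ is therefore at most $v_j^2/(\tau_j^2+v_j)\le n^{-1}(1+n\tau_j^2)^{-1}$. Multiplying by $n/u_j^2$ and summing bounds the average of $G_f$ by

$$\sum_{j<N}\frac1{1+(c-1)\lambda(u_j)}+\sum_{j\ge N}u_j^{-2}=2N-1+O(1/N).\qquad\square$$

Weighting cosine coefficients amounts to smoothing the sample after reflecting it at both endpoints (Schuster 1985). Thus reflection is an optimal boundary correction among linear estimators on $\mathcal F_L$.

The term $-1$ does arise at the endpoints. At the uniform density, Poisson summation shows that the pointwise gain of $t^P$ is

$$\sum_j\gamma(u_j)\psi_j(x)^2=\frac{8N}3-N\sum_{l\in\mathbb Z}\hat\gamma\{2\pi N(x-l)\}+O(1/N),\qquad \hat\gamma(s)=\int_0^\infty\gamma(u)\cos su\,du.$$

This is a constant with a dip of width $O(1/N)$ and area $1/2$ at each endpoint.

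### 2.2. The nonlinear estimator

We now let the amount of smoothing respond to the observed roughness of the data. Let $M_0$ be the $J\times J$ identity matrix, and let $(M_k)_{ij}=2^{-1/2}1_{|i-j|=k}$ for $k\ge1$. Put $U=\mathrm{diag}(u_j)$ and $\phi=(\varphi_1,\dots,\varphi_J)^T$. For a symmetric matrix $A$ define

$$Q_A=\frac1n\sum_{i\ne l}\phi(X_i)^TUAU\phi(X_l).$$

A *weight* is a function $a(u,x)=p(u)\varphi_k(x)$ with $p$ a polynomial. To it we attach a matrix, a statistic and a direction:

$$A[a]_{ij}=p\Big(\frac{u_i+u_j}2\Big)(M_k)_{ij},\qquad\eta(a)=\frac{Q_{A[a]}-NY_k\int_0^1\lambda p}{\sqrt N},\qquad d(a)=\frac{A[a]z}{\sqrt N}.$$

These definitions are extended linearly. Roughly, $\eta(a)$ compares $f'^2$ with $Lf$ over the locations and frequencies selected by $a$. Adding a multiple of $d(a)$ to $t$ changes the bandwidth there.

Fix an integer $k_0$. Let

$$q=\int_0^1\lambda^2=\frac8{15},\qquad\varsigma=\sqrt{\frac{64}{525}},\qquad a_*=\frac{q-\lambda^2}{\varsigma},$$

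so that $1$ and $a_*$ are orthonormal on $[0,1]$. We use two lists of pairs, each pair consisting of a statistic and a direction. Below, $e_k$ is the $k$th unit vector.

- The *main list* $(s_\alpha,d_\alpha)$ is arranged in blocks of two pairs. Block $0$ consists of $(\eta(a),d(a))$ for $a=1$ and $a=a_*$. For $1\le k\le k_0$, block $k$ consists of $(z_k,e_k)$ and of $(\eta(a),d(a))$ for $a=\lambda\varphi_k/\sqrt q$.
- The *auxiliary list* $(\tilde s_\alpha,\tilde d_\alpha)$ consists of $(z_k,e_k)$ for $k\le k_0$ and of $(\eta(a),d(a))$ for $a=u^{2i}\varphi_k$, with $0\le i\le4$ and $0\le k\le2k_0$.

Put $\kappa_k=\sqrt{q\nu}/k$ and $\Delta_0=\sqrt{107/315}$. Let $W$ be block diagonal with blocks $W_0=\mathsf C_0^{-1}$ and $W_1,\dots,W_{k_0}$, where

$$\mathsf C_0=\begin{pmatrix}7/15&\varsigma\\ \varsigma&15(\varsigma^2+\Delta_0)/7\end{pmatrix},\qquad W_k=\frac1{\sqrt{9+\kappa_k^2}}\begin{pmatrix}3&\kappa_k\\-\kappa_k&3\end{pmatrix}.$$

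Since $\det\mathsf C_0=\Delta_0$ and $(7/15)^2+\varsigma^2=\Delta_0^2$,

$$(\mathsf C_0^{-2})_{22}=1,\qquad2\,\mathrm{tr}(\mathsf C_0+\mathsf C_0^{-1})-8=S_0. \tag{11}$$

Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For $R>1$ and $0<\varepsilon<1/4$ define

$$t^2=t^0-\sum_\alpha\frac{\tilde s_\alpha\tilde d_\alpha}{\sqrt{1+|\tilde s|^2}},\qquad t^3=t^0+\chi(|s|/R)\sum_\alpha\{(W-I)s\}_\alpha d_\alpha,$$

$$t^*=(1-2\varepsilon)t^3+\varepsilon t^1+\varepsilon t^2 .$$

Finally, let $\hat F^*$ be the $L^2$ projection of the corresponding estimator onto the compact convex set $\{F:f\in\mathcal F_L\}$. For $f\in\mathcal F_L$ the projection cannot increase the error. It makes $\hat F^*$ continuous and non-decreasing, with $\hat F^*(0)=0$ and $\hat F^*(1)=1$.

**Theorem 1.** *Let $L>0$ be fixed and known.*

*i). The minimax gain over $\mathcal F_L$, taken over all estimators, satisfies (2).*

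*ii). The constants $k_0,\varepsilon,R$ can be chosen, as functions of $n$ and $L$ only, so that*

$$\inf_{f\in\mathcal F_L}\{\mathrm{IMSE}_f(F_n)-\mathrm{IMSE}_f(\hat F^*)\}=\mathcal G_n+o(n^{-5/3}).$$

The proof is given in the Appendix. By Theorem 1 and the Proposition, the best linear estimator falls short of $\mathcal G_n$ by $\{S_0+S(L)+o(1)\}/(\pi^2nN^2)$.

## 3. Numerical results

Table 1 evaluates the constants. For small $L$, (3) gives $S(L)=2L/45-2L^2/30375+O(L^3)$. The value $L=12$ is the roughness of the Beta(2,2) density.

Table 1: Coefficients in the expansion of the minimax gain

| $L$ | $S(L)$ | $n^{-4/3}$ | $n^{-5/3}$, linear estimators | $n^{-5/3}$, all estimators |
|---|---|---|---|---|
| 1 | 0.044 | 0.380 | −0.356 | 0.634 |
| 5 | 0.221 | 0.222 | −0.122 | 0.238 |
| 12 | 0.524 | 0.166 | −0.068 | 0.153 |

At the uniform density, one more observation lowers the IMSE of $F_n$ by about $1/(6n^2)$. On this scale the restriction to linear estimators costs about $5.9\,n^{1/3}$ observations when $L=1$, and $1.3\,n^{1/3}$ when $L=12$. These figures are asymptotic, and we make no claim about their accuracy in small samples.

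## 4. Conclusion and discussion

We have determined the minimax gain on $\mathcal F_L$ to the order at which boundary corrections differ. Three effects occur at that order.

- Each endpoint costs $1/(2\pi^2nN^2)$, and reflection attains this cost.
- The term $S_0$ reflects the fact that $\int f'^2\le L$ is a hard constraint. Observed roughness in excess of $L$ must be noise, which a nonlinear rule can exploit.
- The term $S(L)$ reflects the dependence of the sampling noise on $f$. It couples the low frequencies of the data with their local roughness.

Since $S_0>1$, the nonlinear terms exceed the whole cost of the boundary for every $L$. The theorem assumes a known support, a known $L$ and one square integrable derivative. Smoother classes and adaptation to $L$ are not treated here.

## Appendix

We first bound the gain of $t^*$ from below, using a leave-one-out version of the identity of Stein (1981). We then bound the gain of every estimator from above by a Bayes gain.

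The prior is a modified logistic Gaussian prior (Leonard 1978) with Pinsker's variances. It is concentrated next to the surface of the ball, as in the bounded normal mean problem (Berry 1990). Computing Bayes rules and risks by integration by parts is classical; see Diaconis and Ylvisaker (1979) and Bickel (1981).

Sequences are truncated to the appropriate length when combined with matrices. Weights carry the inner product of $L^2([0,1]^2)$. We write $\sigma_k=\sqrt\nu/k$ for $k\ge1$, and $\sigma_0=0$.

### A.1. Two lemmas

Let $\delta_i=n^{-1/2}U\{\phi(X_i)-\theta\}$ and $\Omega=U\Sigma U$. On the first $J$ coordinates, $z=\mu+\sum\delta_i$, $r=U^{-2}\sum\delta_i$ and $\mathrm{Cov}(\delta_i)=\Omega/n$. Moreover,

$$|\delta_i|^2\le CN/n,\qquad|U^{-2}\delta_i|^2\le C/N,\qquad\|\Omega-U^2\|\le C\|\theta\|_1. \tag{A1}$$

Let $\Gamma=U^{-1}\Sigma U$, so that $\Gamma_{ij}=(j/i)\Sigma_{ij}$. In (6), write $j=(j\mp i)\pm i$ and use $l\theta_l=\sqrt{\nu/N}\,\mu_l$. With the convention $\mu_{-l}=-\mu_l$, this gives

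$$\Gamma_{ij}=1_{i=j}+\frac{\sigma_i}{\sqrt{2N}}(\mu_{j-i}+\mu_{j+i})+\Gamma^0_{ij},\qquad\|\Gamma^0\|\le C\|\theta\|_1. \tag{A2}$$

Row $i$ of the middle matrix has norm at most $C/i$. Hence $\|\Gamma\|\le C$.

**Lemma 1.** *Let $A,A'$ be symmetric with bounded operator norms. Uniformly on $\mathcal F_L$,*

$$EQ_A=\mu^TA\mu+o(1),\qquad E(Q_A-EQ_A)^4\le CN^2,\qquad E(z^TAz-Q_A-\mathrm{tr}A\Omega)^2=o(1),$$

$$\mathrm{Cov}(Q_A,Q_{A'})=4\mu^TA\Omega A'\mu+2\,\mathrm{tr}(A\Omega A'\Omega)+o(1).$$

*Proof.* The mean and covariance follow from

$$Q_A=(1-n^{-1})\Big(\mu^TA\mu+2\mu^TA\sum_i\delta_i\Big)+\sum_{i\ne l}\delta_i^TA\delta_l.$$

The linear part is a sum of bounded independent terms with total variance $O(N)$, so its fourth moment is $O(N^2)$.

Each term of the last sum is bounded by $CN/n$ and has second moment at most $CN/n^2$. In the fourth power of this sum, a product has mean zero unless every index is repeated. Products with four distinct indices split into two matchings, and contribute $O(n^4N^2/n^4)$ by the Cauchy–Schwarz inequality. Products with fewer indices contribute $O(n^3N^3/n^4)$ by Hölder's inequality.

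Finally, $z^TAz-Q_A$ is a sum of $n$ independent terms bounded by $CN/n$, and its mean is $\mathrm{tr}A\Omega+O(N/n)$. $\square$

In particular, $E|z|^4\le CN^2$, and every listed statistic has a bounded fourth central moment.

For a pair $(z_k,e_k)$ put $\dot s=e_k$. For a pair $(\eta(a),d(a))$ with $a=p\varphi_k$, put $\dot s=2d(a)-\sigma_k(\int\lambda p)e_k$.

**Lemma 2.** *Let $(s_\alpha,d_\alpha)$ be either list, and let $v$ be a fixed bounded function with bounded first and second derivatives. Put $\Delta=\sum v_\alpha(s)d_\alpha$ and $K_{\alpha\beta}=\langle d_\alpha,\Gamma\dot s_\beta\rangle$. Then $EK_{\alpha\beta}^2\le C$ and, uniformly on $\mathcal F_L$,*

$$G_f(t^0+\Delta)-G_f(t^0)=E\Big\{2\sum_{\alpha,\beta}K_{\alpha\beta}\,\partial_\beta v_\alpha(s)-2\langle s,v(s)\rangle-|\Delta|^2\Big\}+o(1).$$

*Proof.* The bound on $K_{\alpha\beta}$ follows from $\|\Gamma\|\le C$. The left side equals $E\{2\langle r-z,\Delta\rangle-|\Delta|^2\}$. By symmetry, $E\langle r,\Delta\rangle=nE\langle U^{-2}\delta_1,\Delta\rangle$.

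Let a prime denote conditional expectation given $X_2,\dots,X_n$. Since $Q_A$ has no diagonal terms,

$$s_\beta-s_\beta'=\langle\dot s_\beta'+O(1/n),\delta_1\rangle,$$

where the $O(1/n)$ vector is non-random. Thus $|s-s'|^2$ has conditional mean at most $C(1+|z'|^2/N)/n$.

Expand $v_\alpha$ about $s'$ in $nE\{\langle U^{-2}\delta_1,d'_\alpha\rangle v_\alpha(s)\}$. The constant term has mean zero, and the second-order remainder is $O(N^{-1/2})$ by (A1). The linear term is $\sum_\beta E\{\langle d_\alpha',\Gamma\dot s_\beta'\rangle\partial_\beta v_\alpha(s')\}+o(1)$. Removing the primes costs $o(1)$. This settles the pairs $(z_k,e_k)$.

For $d_\alpha=d(a)$, with $a=p\varphi_k$ and $A=A[a]$, there remains

$$N^{-1/2}E\big[v_\alpha(s)\{n\langle U^{-2}\delta_1,A\delta_1\rangle-z^TAz\}\big]. \tag{A3}$$

The matrix $U^{-1}AU$ is banded with bounded entries, so the first term in braces is $O(N)$. Passing from $s$ to $s'$ and back, we may replace that term by its mean $\mathrm{tr}(U^{-1}AU\Sigma)$, with error $O(\sqrt{N/n})$. By (6),

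$$\mathrm{tr}(U^{-1}AU\Sigma)-\mathrm{tr}A\Omega=\theta_k\sum_{j\le J}\lambda(u_j)p(u_j)+O(\log N)=N\theta_k\int_0^1\lambda p+O(N^{1/5}).$$

Lemma 1 now shows that (A3) equals $-E\{v_\alpha(s)\eta(a)\}+o(1)$. $\square$

### A.2. Proof of Theorem 1: the gain is attained

Fix $k_0$, and let $S_{k_0}=2\sum_{k\le k_0}(\sqrt{9+\kappa_k^2}-3)$. Constants $C$ may now depend on $k_0$, but not on $\varepsilon$ or $R$. Put

$$\Pi_f=|E\tilde s|+N\sum_{j\le J}\theta_j^2,\qquad\mathcal E_f=G_f(t^3)-G_f(t^0).$$

Lemma 2 gives $G_f(t^2)\ge G_f(t^0)-C+2|E\tilde s|$. By (10) and concavity,

$$G_f(t^*)\ge G_f(t^0)+(1-2\varepsilon)\mathcal E_f+\varepsilon(\Pi_f/C-C). \tag{A4}$$

For fixed $R$, Lemma 2 also shows that $\mathcal E_f$ is bounded.

Take any sequence of densities in $\mathcal F_L$. Along a subsequence on which $\Pi_f+N^{-2/5}D_f\to\infty$, (9) and (A4) give $G_f(t^*)-2N\to\infty$. We may therefore assume that this quantity is bounded. Then

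$$\|\theta\|_1\to0,\qquad E\eta(1)\to0,\qquad N^{-1}\mu^TA[a]\mu\to\langle a,\lambda\rangle \tag{A5}$$

for all $a$ in the span of the auxiliary weights.

**Limits of the coefficients.** Let $a,a'$ be main weights. The matrices $A[a]A[a']-A[aa']$ and $M_kA[a]-A[\varphi_ka]$ are banded. Their entries are $o(1)$, except for boundedly many entries with bounded indices. There is no exception near index $J$, because every non-diagonal main weight contains the factor $\lambda$. Also $\mu_j^2/N\to0$ for each fixed $j$.

Hence (A5) and Lemma 1 give, in $L^2$,

$$\langle d(a),d(a')\rangle\to\langle aa',\lambda+u^2\rangle=\langle a,a'\rangle,\qquad N^{-1/2}\langle M_k\mu,d(a)\rangle\to\langle a,\lambda\varphi_k\rangle.$$

Furthermore, $\sum_i|d(a)_i|/i$ has $L^2$ norm at most $C(\|\theta\|_1+N^{-1/2})$. Thus the main directions are asymptotically orthonormal.

Row $k$ of the middle matrix in (A2) is $\sigma_kM_k\mu/\sqrt N+o(1)$. It follows that $K$ converges in $L^1$ to a block diagonal matrix $\bar K$, with blocks

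$$\bar K_0=\begin{pmatrix}2&0\\0&2\end{pmatrix},\qquad\bar K_k=\begin{pmatrix}1&\kappa_k\\0&2\end{pmatrix}.$$

Lemma 1 also gives, for $a=1$ and $a=a_*$,

$$E\{\eta(1)\eta(a)\}\to\int_0^1a(4\lambda u^2+2u^4)=2\int_0^1a(1-\lambda^2). \tag{A6}$$

These two limits form the first row of $2\mathsf C_0$.

**The gain of $t^3$.** Here $v(s)=\chi(|s|/R)(W-I)s$. Since $\chi^2\le\chi$,

$$-2\langle s,v\rangle-|v|^2\ge\chi(|s|/R)(|s|^2-|Ws|^2).$$

The blocks $W_k$, $k\ge1$, are rotations. By (11), $|Ws|^2-|s|^2=\eta(1)\langle\ell,s\rangle$ for a fixed vector $\ell$ supported on block $0$. Therefore

$$\mathcal E_f\ge E\Big\{2\sum\bar K_{\alpha\beta}\partial_\beta v_\alpha(s)-\eta(1)\chi(|s|/R)\langle\ell,s\rangle\Big\}+o(1). \tag{A7}$$

The functions $v$ and $\chi(|s|/R)\langle\ell,s\rangle$ are Lipschitz uniformly in $R$. Since $E\eta(1)\to0$ and $s$ has bounded variance, (A7) gives $\mathcal E_f\ge-C+o(1)$. For a suitable $C'$, (A4) then gives $G_f(t^*)\ge2N+S_0+S_{k_0}$ for large $n$ whenever $\Pi_f\ge C'/\varepsilon$.

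If $\Pi_f\le C'/\varepsilon$, then $E|s|^4$ is bounded in terms of $\varepsilon$ alone. For $R$ large enough, replacing $\chi$ by $1$ changes the expectation in (A7) by at most $\varepsilon$. After this replacement, block $k\ge1$ contributes $2(\sqrt{9+\kappa_k^2}-3)$. By (A6) and (11), block $0$ contributes in the limit

$$4\,\mathrm{tr}(\mathsf C_0^{-1}-I)-2\,\mathrm{tr}\{(\mathsf C_0^{-2}-I)\mathsf C_0\}=S_0.$$

We conclude that

$$\liminf_n\Big\{\inf_{f\in\mathcal F_L}G_f(t^*)-2N\Big\}\ge-1+S_0+S_{k_0}-C\varepsilon.$$

Since $S_{k_0}\uparrow S(L)$, a diagonal choice of $k_0,\varepsilon,R$ gives $\inf_fG_f(t^*)\ge2N-1+S_0+S(L)-o(1)$.

### A.3. Proof of Theorem 1: no estimator gains more

Let $m$ be the largest integer below $N$. Matrices are now $m\times m$. Put $\lambda_j=\lambda(u_j)$ and $\Lambda=\mathrm{diag}(\lambda_j)=I-U^2$. We identify a sequence $t$ with the function $\sum t_j\psi_j$.

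For a random scalar, vector or operator $V$, write $V\prec N^c$ if $(E|V|^p)^{1/p}=O(N^{c+\epsilon})$ for all $p<\infty$ and $\epsilon>0$. Write $V\simeq V'$ if $V-V'\prec N^{-1/2}$. Such bounds can be multiplied, and they pass to conditional expectations and to maxima of polynomially many terms. They also survive a change of measure with density at most $N^C$, because $p$ is arbitrary.

**Step 1. A Gaussian family.** For $\xi\in\mathbb R^m$ let

$$y=\xi/\sqrt N,\qquad w_j=\sigma_j\sqrt{\lambda_j}\,y_j,\qquad w=\sum_{j=1}^mw_j\varphi_j,\qquad f=e^w\Big/\int e^w.$$

From $f'=fw'$ we obtain the following identity between functions:

$$\mu=f\cdot\Lambda^{1/2}\xi=\Lambda^{1/2}\xi+b,\qquad b:=(f-1)\cdot\Lambda^{1/2}\xi .$$

Since $\|w\|_\infty\le C|y|$, the derivatives of any fixed order of $\mu/\sqrt N$ with respect to $y$ are bounded by $Ce^{C|y|}$. Put $H=(|\mu|^2-2N/3)/\sqrt{2N}$. All gradients below are with respect to $\xi$.

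Fix $k_0$ and let $\mathcal H=\mathbb R^{k_0}\oplus L^2([0,1]^2)$. Call an element *regular* if it is a finite combination of $e_1,\dots,e_{k_0}$ and weights. Define $Z$ on regular elements, linearly, by

$$Z(e_k)=\xi_k,\qquad Z(a)=(\xi^TA[a]\xi-\mathrm{tr}A[a])/\sqrt{2N}.$$

First let $\xi$ be standard normal. For non-random $A$ of bounded norm,

$$\xi^TA\xi-\mathrm{tr}A\prec\sqrt N. \tag{A8}$$

The sum $\|\cdot\|_*$ of the absolute coefficients of a series in $\cos\pi jx$ is an algebra norm. Therefore

$$\|w\|_*\prec N^{-1/2},\qquad\|f-1-w\|_*\prec N^{-1},\qquad b\prec1. \tag{A9}$$

In the sine basis, multiplication by $\varphi_l$, $l\ge1$, has entries $2^{-1/2}(1_{|i-j|=l}-1_{i+j=l})$. Suppose that $\tilde A_{ij}=(M_k)_{ij}\{p(u_i)+O(N^{-1/2})\}$, with $p$ Hölder of order $1/2$. Apply (A8) to $\langle\varphi_l\Lambda^{1/2}\xi,\tilde A\xi\rangle$ for each $l$, and sum against $w_l$. With $w_0=0$, this gives

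$$\langle b,\tilde A\xi\rangle-Nw_k\int_0^1\sqrt\lambda\,p\prec1. \tag{A10}$$

Next,

$$\tfrac12\partial_j|\mu|^2=\sqrt{\lambda_j}\,\langle f\mu,\psi_j\rangle+N^{-1/2}\sigma_j\sqrt{\lambda_j}\int\mu^2(\varphi_j-\theta_j),$$

and the last integral is $\prec\sqrt N$ uniformly in $j$, by (A8) and (A9). Together with (A10) and the derivative bounds, this shows that

$$H\simeq Z(\lambda),\qquad\nabla H\simeq\nabla Z(\lambda),\qquad\nabla^2H\prec N^{-1/2},\qquad\nabla^3H\prec N^{-1}. \tag{A11}$$

**Step 2. The prior.** For $1\le k\le k_0$ define a positive definite matrix $\mathsf C_k$ of determinant one by

$$\mathsf C_k^{-1}=\frac1{\sqrt{9+\kappa_k^2}}\begin{pmatrix}3+\kappa_k^2&\sqrt2\kappa_k\\ \sqrt2\kappa_k&3\end{pmatrix}.$$

Fix a non-zero polynomial $p_*$ with $\int_0^1\lambda p_*=0$. Let $\mathcal U\subset\mathcal H$ be spanned by $\lambda$, $p_*$ and the elements $e_k,\varphi_k$ for $1\le k\le k_0$. Define a symmetric operator $T$ as follows.

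- On the span of $\lambda$ and $p_*$, $T=-q^{-1}\lambda\otimes\lambda+p_*\otimes p_*$.
- In the basis $(e_k,\varphi_k)$, $T$ has matrix $\mathrm{diag}(1,q^{-1/2})(\mathsf C_k-I)\,\mathrm{diag}(1,q^{-1/2})$.
- On $\mathcal U^\perp$, $T=0$.

Because $1/(\mathsf C_k^{-1})_{22}\ge1>1-q$, the operator $I+T$ is positive definite on each of the blocks $(e_k,\varphi_k)$. So $\mathcal U$ has an orthonormal basis $a_0=\lambda/\sqrt q,a_1,a_2,\dots$ of eigenvectors of $I+T$, with eigenvalues $\rho_0=0$ and $\rho_\alpha>0$ for $\alpha\ge1$.

Put

$$\Phi=\sum_{\alpha\ge1}\Phi_\alpha(Z(a_\alpha)),\qquad\Phi_\alpha(0)=0,\qquad\Phi_\alpha'(s)=(1-\rho_\alpha^{-1})\,s\,\chi\big(|s|/\sqrt{\log N}\big).$$

Let $B(s)=\exp[1/\{s(1+s)\}]$ on $(-1,0)$, and $B=0$ elsewhere. The prior density of $\xi$ is proportional to

$$\exp(-|\xi|^2/2+\Phi)\,B(NH).$$

On its support $f\in\mathcal F_L$ and $|\mu|^2=2N/3-O(N^{-1/2})$.

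We check that its density with respect to the standard normal law is at most $N^C$. Since $|\Phi|\le C\log N$, it suffices to show that the Gaussian mean of $B(NH)$ is at least $1/(CN)$.

With Gaussian probability at least $1/2$, we have $|H|\le C$, $\big||\xi|-\sqrt m\big|\le C$ and $\|w\|_\infty\le1/8$. We also have the identity

$$\langle\xi,\nabla|\mu|^2\rangle=2\int\mu^2\Big(1+w-\int fw\Big).$$

On the ray through such a point, and within any bounded distance of it, the radial derivative of $H$ therefore lies between two positive constants for large $n$. Thus $H$ sweeps $(-1/N,0)$ at radii $\sqrt m+O(1)$, where the density of $|\xi|$ is bounded below. Independence of the radius and the direction proves the claim.

All the estimates of Step 1 consequently hold under the prior. From now on $E$ refers to the joint law of $\xi$ and the data, and $\bar E$ denotes conditional expectation given the data. By (A1) and Bernstein's inequality, $\langle V,z-\mu\rangle\prec1$ whenever $V\in\mathbb R^m$ is a function of $\xi$ with $V\prec1$. Together with (A9), the same inequality gives, for fixed $k\ge1$,

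$$z_k\simeq\xi_k,\qquad Y_k-w_k\prec N^{-1}. \tag{A12}$$

**Step 3. Integration by parts.** The gradient of the log posterior density is $g+\omega\nabla H$, where

$$g=-\xi+\Lambda^{1/2}r+\nabla\Phi,\qquad\omega=N(B'/B)(NH).$$

We have $\omega\prec N$, since $|B'|^p/B^{p-1}$ is bounded for every $p$. Because $U^2r=z-\mu$,

$$U^2g=-(\xi-\Lambda^{1/2}z)-\Lambda^{1/2}b+U^2\nabla\Phi,\qquad r-\Lambda^{1/2}g=z-b-\Lambda^{1/2}\nabla\Phi. \tag{A13}$$

We now eliminate the large factor $\omega$. The quantity $\tau=\langle U^2y,\nabla H\rangle$ satisfies $\tau\simeq\sqrt2\int u^2\lambda>0$. Let $\vartheta$ be smooth and compactly supported, with $\vartheta(s)=1/s$ near this limit. Put

$$V_0=\vartheta(\tau)U^2y,\qquad\tilde\omega=-\mathrm{div}V_0-\langle V_0,g\rangle.$$

Explicitly,

$$\tilde\omega=\vartheta(\tau)\Big\{\frac{\xi^TU^2\xi-\mathrm{tr}U^2}{\sqrt N}-\langle y,\Lambda^{1/2}(z-\mu)\rangle-\langle U^2y,\nabla\Phi\rangle\Big\}-\vartheta'(\tau)\langle U^2y,\nabla\tau\rangle.$$

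Hence $\tilde\omega\prec1$ and $\nabla\tilde\omega\prec1$.

For a smooth field $V\prec1$, which may depend on the data, integrate $V-\langle V,\nabla H\rangle V_0$ by parts against the posterior. Gaussian tails rule out boundary terms for the fields used below. The result is

$$\bar E\{\mathrm{div}V+\langle V,g+\tilde\omega\nabla H\rangle\}=\bar E\{\partial_{V_0}\langle V,\nabla H\rangle\}-\bar E\big[\omega\langle V,\nabla H\rangle\{1-\tau\vartheta(\tau)\}\big]. \tag{A14}$$

The last term is $\prec N^{-c}$ for every $c$, because $P\{\tau\vartheta(\tau)\ne1\}$ decays faster than any power of $N$. We omit it below.

Define the random element

$$\mathsf c=\tilde\omega\lambda+\sum_{\alpha\ge1}\Phi_\alpha'(Z(a_\alpha))\,a_\alpha\in\mathcal U,\qquad\bar{\mathsf c}=\bar E\mathsf c .$$

Then $\nabla\Phi+\tilde\omega\nabla H\simeq\nabla Z(\mathsf c)$, where the coefficients of $\mathsf c$ are not differentiated.

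Take $V=\Psi U^2e_j$ in (A14), for $j=1,\dots,m$. By (A13),

$$\bar E(\Psi\xi)-(\bar E\Psi)\Lambda^{1/2}z\prec1\qquad\text{whenever }\Psi\prec1\text{ and }\nabla\Psi\prec1. \tag{A15}$$

This applies to $\Psi=\xi_k$ and to the coefficients of $\mathsf c$.

**Step 4. Moments of the prior.** Let $V^a$ be linear in $a$, with $V^{e_k}=e_k$ and $V^a=A[a]\xi/\sqrt{2N}$ for weights. Then $\mathrm{div}V^a-\langle V^a,\xi\rangle=-Z(a)$. Also $\langle V^a,\nabla Z(a')\rangle\simeq\langle a,a'\rangle$ by (A8).

Let $a\perp\lambda$, and let $\Psi$ be a polynomial. Use $V=\Psi(Z(a'))V^a$ in (A14) and take expectations. The right side is $o(1)$, and $E(r\mid\xi)=0$. Thus

$$E\big[\Psi(Z(a'))\{Z(a)-\langle a,\mathsf c\rangle\}\big]=\langle a,a'\rangle E\Psi'(Z(a'))+o(1).$$

With $a=a'=a_\alpha$, $\alpha\ge1$, and $\Psi(s)=s^3$, this gives

$$\min(1,\rho_\alpha^{-1})\,EZ(a_\alpha)^4\le3EZ(a_\alpha)^2+o(1).$$

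The fourth moments are therefore bounded, and the cutoff in $\Phi_\alpha'$ is negligible in $L^2$. Now take $\Psi(s)=s$, and recall that $Z(a_0)\simeq0$. With $\mathsf Z=\sum_\alpha Z(a_\alpha)a_\alpha$, we obtain

$$(I+T)\mathsf c=T\mathsf Z+o_{L^2}(1),\qquad EZ(a)Z(a')\to\langle(I+T)a,a'\rangle \tag{A16}$$

for all regular $a,a'$.

For $k>k_0$ we have $\partial_k\Phi\simeq0$, $\partial_kH\simeq0$ and $(V_0)_k\simeq0$. The choice $V=\xi_ke_k$ therefore gives

$$E\xi_k^2=1+o(1)\qquad\text{uniformly in }k_0<k\le m. \tag{A17}$$

**Step 5. The posterior mean of $\mathsf c$.** Let $\Lambda_*$ act on $\mathcal H$ as the identity on $\mathbb R^{k_0}$ and as multiplication by $\lambda$ on $L^2$. Put $\hat Z(e_k)=z_k$. For $a=p\varphi_k$, with $A=A[a]$ and $A'=\Lambda^{1/2}A\Lambda^{1/2}$, put

$$\hat Z(a)=(2N)^{-1/2}\Big\{z^TA'z-\mathrm{tr}A'-1_{k\ge1}NY_k\int_0^1\lambda(1+\lambda)p\Big\}.$$

Apply (A14) to $V=U^2A(\xi+\Lambda^{1/2}z)/\sqrt{2N}$. The right side is $\simeq0$. By (A13), (A10) and (A12),

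$$\mathrm{div}V+\langle V,g-\nabla\Phi\rangle\simeq\hat Z(a)-Z(a).$$

By (A8) and $u^2(1+\lambda)=1-\lambda^2$, we also have $\langle V,\nabla Z(\mathsf c)\rangle\simeq\langle(1-\lambda^2)a,\mathsf c\rangle$. Hence

$$\bar EZ(a)\simeq\hat Z(a)+\langle(I-\Lambda_*^2)a,\bar{\mathsf c}\rangle. \tag{A18}$$

By (A12), this also holds for $a=e_k$.

We next compute the second moments of $\hat Z$. Given $\xi$, the mean of $z^TA'z$ is $\mu^TA'\mu+\mathrm{tr}A'\Omega$. By (A10) and (6), up to an error $\prec1$ this equals

$$\xi^T\Lambda A\Lambda\xi+\mathrm{tr}A'U^2+Nw_k\int_0^1(2\lambda^2+\lambda u^2)p .$$

Since $2\lambda^2+\lambda u^2=\lambda(1+\lambda)$, it follows that $E\{\hat Z(a)\mid\xi\}\simeq Z(\Lambda_*^2a)$. By Lemma 1, the conditional covariance of $\hat Z(a)$ and $\hat Z(a')$ tends in $L^1$ to $\langle\Lambda_*^2(I-\Lambda_*^2)a,a'\rangle$. Combining this with (A16) gives

$$E\hat Z(a)\hat Z(a')\to\langle\mathsf C\Lambda_*a,\Lambda_*a'\rangle,\qquad\mathsf C:=I+\Lambda_*T\Lambda_* .$$

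The space $\mathcal V=\Lambda_*\mathcal U$ is invariant under $\mathsf C$. In the basis $(e_k,\lambda\varphi_k/\sqrt q)$, the operator $\mathsf C$ has matrix $\mathsf C_k$. On functions of $u$ alone it equals

$$\mathsf C_*=I-q^{-1}\lambda^2\otimes\lambda^2+\lambda p_*\otimes\lambda p_*,$$

which is positive definite because $\int\lambda^4<q$.

Define a random vector $\zeta\in\mathcal V$ by $\langle\zeta,\Lambda_*a\rangle=\hat Z(a)$ for $a\in\mathcal U$. Its second moment operator tends to $\mathsf C$ on $\mathcal V$. Conditioning the first relation of (A16) on the data and using (A18) gives

$$(I+T\Lambda_*^2)\bar{\mathsf c}=T\Lambda_*\zeta+o_{L^2}(1).$$

Multiplying by $\mathsf C^{-1}\Lambda_*$, we obtain

$$\Lambda_*\bar{\mathsf c}=(I-\mathsf C^{-1})\zeta+o_{L^2}(1). \tag{A19}$$

**Step 6. The Bayes gain.** Let $t^B=\bar Er$. By (5), every estimator $t$ satisfies

$$\inf_{f\in\mathcal F_L}G_f(t)\le E|t^B|^2=EG_f(t^P)+E|t^B-t^P|^2. \tag{A20}$$

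Put $w^>=\sum_{k>k_0}w_k\varphi_k$ and $b^>=w^>\cdot\Lambda^{1/2}\xi$. By (A9),

$$b\simeq N^{-1/2}\sum_{k=1}^{k_0}\sigma_k\xi_kM_k\Lambda^{1/2}\xi+b^>. \tag{A21}$$

Expanding $(w^>)^2$ in cosines and using (A8) gives $|b^>|^2\simeq(2N/3)\sum_{k>k_0}w_k^2$. By (A17), $E|b^>|^2\le\nu/k_0+o(1)$. The same bound then holds for $E\sum_{j>m}\mu_j^2=E\sum_{j>m}b_j^2$. Since $E\|\theta\|_1\to0$, (7) and (8) yield

$$EG_f(t^P)\le2N-1+\nu/k_0+o(1). \tag{A22}$$

For $j>m$ we have $t_j^B-t_j^P=-u_j^{-2}\bar Eb_j$. For the first $m$ coordinates, use (A14) with $V=\Lambda^{1/2}e_j$ and the second identity in (A13). This gives

$$t^B-z\simeq-\bar E\{b+\Lambda^{1/2}\nabla Z(\mathsf c)\}.$$

Insert (A21), and use (A15) to replace the vector $\xi$ by $\Lambda^{1/2}z$.

To state the result, let $\Theta$ be the identity on $\mathbb R^{k_0}$ and multiplication by $\sqrt2$ on $L^2$. Let $\Xi e_k=\sigma_k\lambda\varphi_k$, with $\Xi=0$ on $L^2$, and set $d(e_k)=e_k$. Then

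$$t^B-t^P=-d(\Xi\zeta+\Theta\Lambda_*\bar{\mathsf c})+\mathsf r,\qquad E|\mathsf r|^2\le\nu/k_0+o(1).$$

By Lemma 1 and (A8), $\langle d(a),d(a')\rangle-\langle a,a'\rangle$ is $O(N^{-1/4})$ in $L^2$ for regular $a,a'$. The coefficients above are $\prec1$. Hence (A19) gives

$$E|d(\Xi\zeta+\Theta\Lambda_*\bar{\mathsf c})|^2\to\mathrm{tr}\{(\Theta+\Xi)^T(\Theta+\Xi)\mathsf C+\Theta^2\mathsf C^{-1}-2\Theta(\Theta+\Xi)\}, \tag{A23}$$

where the trace is over $\mathcal V$.

In block $k\ge1$ we have $\Theta+\Xi=\begin{pmatrix}1&0\\ \kappa_k&\sqrt2\end{pmatrix}$. The three terms in (A23) are $\sqrt{9+\kappa_k^2}$, $\sqrt{9+\kappa_k^2}$ and $-6$. These blocks therefore contribute $S_{k_0}$.

The remaining block contributes $2\,\mathrm{tr}\{(\mathsf C_*-I)^2\mathsf C_*^{-1}\}$. In the basis $(1,a_*)$,

$$I-q^{-1}\lambda^2\otimes\lambda^2=\begin{pmatrix}7/15&\varsigma\\ \varsigma&1-\varsigma^2/q\end{pmatrix}.$$

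Since $(\mathsf C_0)_{22}>1$, adding $c^2a_*\otimes a_*$ for a suitable $c>0$ produces $\mathsf C_0$. The admissible functions $\lambda p_*$ are dense among the mean-zero functions in $L^2[0,1]$. Letting $\lambda p_*\to ca_*$ makes the contribution of this block tend to $S_0$, by (11).

Combine (A20), (A22) and (A23). First let $n\to\infty$, then $\lambda p_*\to ca_*$, and finally $k_0\to\infty$. We obtain

$$\limsup_n\Big\{\sup_t\inf_{f\in\mathcal F_L}G_f(t)-2N\Big\}\le-1+S_0+S(L).$$

This matches the bound of Section A.2. Dividing by $\pi^2nN^2$ gives (2) and completes the proof of Theorem 1. $\square$
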